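\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\def \R {\mathbb{R}}
\def \E {\mathrm{E}}
\def \Kh {\widehat{K}}
\def \Wh {\widehat{W}}
\def \lh {\widehat{\lambda}}
\def \x {\mathbf{x}}
\def \xh {\widehat{\mathbf{x}}}
\def \z {\mathbf{z}}
\def \zh {\widehat{\mathbf{z}}}
\def \bu {\mathbf{u}}
\def \bv {\mathbf{v}}
\def \bq {\mathbf{q}}
\def \eps {\varepsilon}
\def \Pp {P^{\perp}}
\def \Qp {Q^{\perp}}
\DeclareMathOperator{\tr}{tr}

\title{An Elementary Proof of the Eigengap Bound\\ for the Nystr\"{o}m Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mahdavi, Yang and Jin that, under a
large eigengap, the rank-$r$ Nystr\"{o}m approximation of an $N\times N$ kernel
matrix from $m$ random columns is within $O(N/\sqrt{m})$ of the best rank-$r$
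approximation in Frobenius norm. The proof compares two blocks of the kernel
matrix by the triangle inequality. It uses no perturbation theorem and no
variational principle, and the one concentration bound that it needs is proved
in a few lines. The bound obtained is stronger than the original one: its
deterministic form holds for every positive eigengap, and it depends on the
spectrum only through the ratio of the two eigenvalues at the gap.
\end{abstract}

\section{Introduction}

The Nystr\"{o}m method replaces a kernel matrix $K\in\R^{N\times N}$ by a matrix
$\Kh_r$ of rank $r$ built from $m$ of its columns~\citep{WS01,DM05}. The natural
benchmark is the best rank-$r$ approximation $K_r$. \citet{MYJ12} proved that
$\|K_r-\Kh_r\|_F=O(N/\sqrt m)$ with high probability when the eigenvalues
$\lambda_r$ and $\lambda_{r+1}$ of $K$ are well separated. Their proof rests on
the perturbation theory of invariant subspaces.

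We show that this theory is not needed. The error is at most
$\sqrt{\alpha^2+\beta^2}$, where $\alpha$ and $\beta$ are the norms of two
off-diagonal blocks of $K$. The eigengap makes $\beta$ smaller than $\alpha$ by a
factor $\lambda_{r+1}/\lambda_r$. In a sampled version of $K$, the same two
blocks come in the opposite order. Since the two matrices are close, both
$\alpha$ and $\beta$ must be small.

Section~\ref{sec:background} states the theorem and reviews the known ways to
reach it. Section~\ref{sec:bound} contains the complete proof, and
Section~\ref{sec:conclusion} sums up. An appendix, on which the proof does not
depend, treats two variants of the method.

\section{Background and Motivation}
\label{sec:background}

Let $\kappa$ be a positive semidefinite kernel with $\kappa(\x,\x)\le1$, and let
$K=[\kappa(\x_i,\x_j)]_{N\times N}$ have eigenvalues
$\lambda_1\ge\dots\ge\lambda_N\ge0$. Fix $1\le r\le m<N$, and draw
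$\xh_1,\dots,\xh_m$ independently and uniformly from $\x_1,\dots,\x_N$. The
classical analysis~\citep{DM05,KMT12} bounds the additional error
$\|K-\Kh_r\|_F-\|K-K_r\|_F$ by $O(N/m^{1/4})$ for fixed $r$. To improve this
rate, \citet{MYJ12} consider the operators
\[
L_Nf=\frac1N\sum_{i=1}^N f(\x_i)\,\kappa(\x_i,\cdot),\qquad
L_mf=\frac1m\sum_{k=1}^m f(\xh_k)\,\kappa(\xh_k,\cdot)
\]
on the reproducing kernel Hilbert space of $\kappa$. Write
\[
\eps=\|L_N-L_m\|_{HS},\qquad \Delta=\frac{\lambda_r-\lambda_{r+1}}{N},
\]
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. Their main result
(Theorem~6 of their paper) has two parts. First,
\begin{equation}\label{eqn:old}
\|K_r-\Kh_r\|_F\le\frac{4N\eps}{\Delta-\eps}\le\frac{6N\eps}{\Delta}
\qquad\text{whenever }\Delta>3\eps .
\end{equation}
Second, if $\Delta=\Omega(1)$ and $\Delta>12\ln(2/\delta)/\sqrt m$, then
$\|K_r-\Kh_r\|_F=O(N/\sqrt m)$ with probability at least $1-\delta$.

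The original proof bounds the error by the distance between the leading
eigenspaces of $L_N$ and $L_m$. It then represents one eigenspace as a graph over
the other by a theorem in~\citet{SS90}, and estimates the distance by a block
matrix computation. It also uses Lidskii's inequality and a concentration
inequality of~\citet{SZ09}.

Known results allow the eigenspace step to be shortened. One can combine the
$\sin\Theta$ theorem of~\citet{DK70} with Weyl's inequality, or quote the bound
of~\citet{ZB05} for kernel PCA, or quote the variant of~\citet{YWS15}, whose
proof uses the Wielandt--Hoffman theorem. The shortest such route that we know is
that of~\citet[Lemma~4.2 and Corollary~4.1]{VL13}. It combines a curvature lemma
with the fact that a leading eigenspace maximizes a trace, and so bounds the
square of the distance by a multiple of the distance. On each of these routes one
first proves a theorem about eigenspaces and then transfers it to $K_r-\Kh_r$, at
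the cost of a factor $\lambda_1$. This suggests a question:

\medskip
{\it Can the Nystr\"{o}m error be bounded directly, with no theorem about
eigenspaces in between?}
\medskip

The next section does so, and the direct argument has $\lambda_r$ in place of
$\lambda_1$. Several of its ingredients are old. Proposition~\ref{prop:proj} is
the usual projection form of the Nystr\"{o}m method~\citep{DM05,KMT12}, and
corresponds to Proposition~1 of~\citet{MYJ12}. Lemma~\ref{lem:conc} is a
Hoeffding inequality in Hilbert space, of a known kind~\citep{Pin94}, which we
prove by standard symmetrization. The individual block estimates in
Lemma~\ref{lem:key} are those behind the $\sin\Theta$ theorem~\citep{DK70}. Our
contribution is to express the error through two blocks of $K$ and to compare
these blocks \emph{with each other}. The sample eigenvalue then drops out and
never has to be estimated.

\section{Error Bound for the Nystr\"{o}m Approximation}
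\label{sec:bound}

Let $\Kh=[\kappa(\xh_j,\xh_k)]_{m\times m}$ and
$K_b=[\kappa(\x_i,\xh_k)]_{N\times m}$. Let $\lh_1\ge\dots\ge\lh_r$ be the $r$
largest eigenvalues of $\Kh$, with orthonormal eigenvectors
$\bu_1,\dots,\bu_r$; ties are broken arbitrarily. The Nystr\"{o}m approximation is
\[
\Kh_r=K_b\Wh K_b^{\top},\qquad \Wh=\sum_{i=1}^r\lh_i^{-1}\bu_i\bu_i^{\top}.
\]
As in~\citet{MYJ12}, the definition presumes $\lh_r>0$. We check in
Theorem~\ref{thm:main} that this is automatic when $\Delta>\eps$. For matrices we
write $\langle A,B\rangle=\tr(A^{\top}B)$, and for an orthogonal projector $P$ we
write $\Pp=I-P$.

\subsection{Preliminaries}

Let $\z_1,\dots,\z_N$ be the columns of $K^{1/2}$, and let $\zh_1,\dots,\zh_m$ be
the columns that correspond to the sample. Then
$\z_i^{\top}\z_j=\kappa(\x_i,\x_j)$, so $\|\z_i\|\le1$. We compare
\[
K=\sum_{i=1}^N\z_i\z_i^{\top}\qquad\text{with}\qquad
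M=\frac Nm\sum_{k=1}^m\zh_k\zh_k^{\top}.
\]
The map $\kappa(\x_i,\cdot)\mapsto\z_i$ extends to an isometry between the spans
of these vectors. It turns $L_N$ and $L_m$ into $K/N$ and $M/N$, and all four
operators vanish on the orthogonal complements of the spans. Hence
\begin{equation}\label{eqn:eps}
\|K-M\|_F=N\eps .
\end{equation}

\begin{lemma}\label{lem:conc}
For $0<\delta<1$, we have $\eps\le2\sqrt{\ln(2/\delta)/m}$ with probability at
least $1-\delta$.
\end{lemma}

\begin{proof}
Put $Z_k=\zh_k\zh_k^{\top}$, so that $m\eps=\|\sum_k(Z_k-\E Z_k)\|_F$. Let
$Y_k=Z_k-Z_k'$, where the $Z_k'$ come from an independent sample. The $Y_k$ are
independent and symmetrically distributed, and $\|Y_k\|_F^2\le2$ because
$\langle Z_k,Z_k'\rangle\ge0$. With independent uniform signs $\sigma_k$,
Jensen's inequality and symmetry give, for every integer $p\ge1$,
\[
\E(m\eps)^{2p}\le\E\Big\|\sum_k\sigma_kY_k\Big\|_F^{2p}
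=\E\Big(\sum_{j,k}\sigma_j\sigma_k\langle Y_j,Y_k\rangle\Big)^{p}
\le2^p\,\E\Big(\sum_k\sigma_k\Big)^{2p}.
\]
The last step holds term by term after expansion, since a product of signs has
mean $0$ or $1$ and $|\langle Y_j,Y_k\rangle|\le2$. Summing the power series
gives $\E\cosh(tm\eps)\le\cosh(\sqrt2\,t)^m\le e^{mt^2}$ for $t>0$. By Markov's
inequality, $\Pr(\eps>2t)\le e^{mt^2}/\cosh(2mt^2)\le2e^{-mt^2}$. Take
$t^2=\ln(2/\delta)/m$.
\end{proof}

\subsection{Bounding the Approximation Error by Two Blocks}

\begin{prop}\label{prop:proj}
We have $K_r=K^{1/2}PK^{1/2}$ and $\Kh_r=K^{1/2}QK^{1/2}$, where $P$ and $Q$ are
the orthogonal projectors onto the spans of $r$ leading eigenvectors of $K$ and
of $M$, respectively.
\end{prop}

\begin{proof}
The first identity is the truncated eigendecomposition of $K$. For the second,
let $X=(\zh_1,\dots,\zh_m)$, so that $\Kh=X^{\top}X$, $K_b=K^{1/2}X$ and
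$M=(N/m)XX^{\top}$. The vectors $\bq_i=\lh_i^{-1/2}X\bu_i$, $i\le r$, are leading
left singular vectors of $X$, and therefore orthonormal leading eigenvectors of
$M$. Thus $X\Wh X^{\top}=\sum_{i\le r}\bq_i\bq_i^{\top}=Q$.
\end{proof}

Every $N\times N$ matrix $A$ is the sum of four mutually orthogonal blocks
$PAQ$, $PA\Qp$, $\Pp AQ$ and $\Pp A\Qp$. The error is controlled by the two
off-diagonal blocks of $K$. Define
\[
\alpha=\|PK\Qp\|_F,\qquad \beta=\|\Pp KQ\|_F .
\]

\begin{lemma}\label{lem:blocks}
$\|K_r-\Kh_r\|_F^2\le\alpha^2+\beta^2$.
\end{lemma}

\begin{proof}
For symmetric $D$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eqn:cs}
\|K^{1/2}DK^{1/2}\|_F^2=\langle DK,KD\rangle\le\|KD\|_F^2 .
\end{equation}
Take $D=P-Q=P\Qp-\Pp Q$. Since $K$ commutes with $P$, we have
$KD=PK\Qp-\Pp KQ$, and these two blocks are orthogonal.
\end{proof}

\subsection{Bounding the Two Blocks by the Triangle Inequality}

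\begin{lemma}\label{lem:key}
We have $\lambda_r\beta\le\lambda_{r+1}\alpha$ and
$\alpha-\beta\le\sqrt2\,N\eps$.
\end{lemma}

\begin{proof}
The matrices $P\Qp$ and $\Pp Q$ have the same Frobenius norm
$s=\sqrt{r-\tr(PQ)}$. The matrix $K$ commutes with $P$, and it multiplies lengths
by at least $\lambda_r$ on the range of $P$ and by at most $\lambda_{r+1}$ on the
range of $\Pp$. Applying this to each column,
\[
\alpha=\|K\,P\Qp\|_F\ge\lambda_rs,\qquad
\beta=\|K\,\Pp Q\|_F\le\lambda_{r+1}s ,
\]
which proves the first claim. Let $\mu$ be the $r$-th largest eigenvalue of $M$.
The same reasoning for $M$ and $Q$, applied to each row, gives
\begin{equation}\label{eqn:order}
\|PM\Qp\|_F=\|P\Qp M\|_F\le\mu s\le\|\Pp QM\|_F=\|\Pp MQ\|_F .
\end{equation}
By~\eqref{eqn:order} and the triangle inequality,
\[
\alpha-\beta\le\|P(K-M)\Qp\|_F+\|\Pp(K-M)Q\|_F\le\sqrt2\,\|K-M\|_F ,
\]
where the last step uses the orthogonality of the blocks. Now
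apply~\eqref{eqn:eps}.
\end{proof}

The main theorem follows by combining the three lemmas.

\begin{thm}\label{thm:main}
Let $\Delta>0$. For every sample with $\lh_r>0$,
\begin{equation}\label{eqn:new}
\|K_r-\Kh_r\|_F\le\frac{2N\eps}{1-\lambda_{r+1}/\lambda_r}
=\frac{2\lambda_r\eps}{\Delta},
\end{equation}
and $\lh_r>0$ holds whenever $\Delta>\eps$. In particular, if $0<\delta<1$ and
$\Delta>2\sqrt{\ln(2/\delta)/m}$, then with probability at least $1-\delta$,
\begin{equation}\label{eqn:prob}
\|K_r-\Kh_r\|_F\le\frac{4\lambda_r}{\Delta}\sqrt{\frac{\ln(2/\delta)}{m}} .
\end{equation}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:key}, we have $\beta\le\alpha$ and
\[
(1-\lambda_{r+1}/\lambda_r)\,\alpha\le\alpha-\beta\le\sqrt2\,N\eps .
\]
By Lemma~\ref{lem:blocks} the error is at most $\sqrt2\,\alpha$, which
gives~\eqref{eqn:new}.

If $\lh_r=0$, then $M$ has rank less than $r$, so $M\bv=0$ for some unit vector
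$\bv$ in the range of $P$. Then
$N\eps\ge\|(K-M)\bv\|=\|K\bv\|\ge\lambda_r\ge N\Delta$. So $\Delta>\eps$ forces
$\lh_r>0$, and~\eqref{eqn:prob} follows from~\eqref{eqn:new} and
Lemma~\ref{lem:conc}.
\end{proof}

Theorem~\ref{thm:main} contains both parts of the theorem of~\citet{MYJ12}.
Since $\lambda_r\le\tr(K)/r\le N/r$, the bound~\eqref{eqn:new}
implies~\eqref{eqn:old} and improves it by a factor of at least $2r$. Since
$\ln(2/\delta)>1/4$, we have $2\sqrt{\ln(2/\delta)}\le4\ln(2/\delta)$. Their
condition $\Delta>12\ln(2/\delta)/\sqrt m$ therefore implies ours,
and~\eqref{eqn:prob} is $O(N/\sqrt m)$ when $\Delta=\Omega(1)$.

\paragraph{Remark 1 (the additional error)}
\citet{MYJ12} use their theorem to bound the additional error under a large
eigengap. Lemma~\ref{lem:key} bounds it with no eigengap at all. Let
$\gamma=\|\Pp K\Qp\|_F$. Then
$\|K-K_r\|_F=\|\Pp K\|_F=\sqrt{\beta^2+\gamma^2}$, while~\eqref{eqn:cs} with
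$D=\Qp$ gives $\|K-\Kh_r\|_F\le\sqrt{\alpha^2+\gamma^2}$. As
$\alpha\le\beta+\sqrt2N\eps$, the triangle inequality in $\R^2$ yields
\begin{equation}\label{eqn:nogap}
\|K-\Kh_r\|_F\le\|K-K_r\|_F+\sqrt2\,N\eps .
\end{equation}
By Lemma~\ref{lem:conc}, the last term is at most $N\sqrt{8\ln(2/\delta)/m}$ with
probability at least $1-\delta$. With $2$ in place of $\sqrt2$,
inequality~\eqref{eqn:nogap} can also be deduced from the Schatten $4$-norm case
of~\citet[Theorem~5 in the arXiv version]{DI19}, applied to $K^{1/2}$.

\paragraph{Remark 2 (the constants)}
The constants in~\eqref{eqn:new} and~\eqref{eqn:nogap} cannot be lowered. Take
the linear kernel on $a$ copies of $(1,0)$ and $b$ copies of $(0,1)$, where
$a>b\ge1$. Let $r=1$, sample one point of each kind, and break the tie in
$\Kh=I_2$ in favor of $(0,1)$. Then $K$ consists of two diagonal blocks of ones;
$K_1$ keeps the larger and $\Kh_1$ keeps the smaller. Here $N\eps=(a-b)/\sqrt2$,
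so~\eqref{eqn:nogap} is an equality. The two sides of~\eqref{eqn:new} are
$\sqrt{a^2+b^2}$ and $\sqrt2\,a$, and their ratio tends to $1$ as $b/a\to1$.

\section{Conclusion}
\label{sec:conclusion}

The eigengap bound for the Nystr\"{o}m method comes from one observation: the two
off-diagonal blocks are ordered one way in the kernel matrix and the other way in
its sampled version. The triangle inequality turns this into an error bound with
a sharp constant. The eigengap enters only in the final division by
$1-\lambda_{r+1}/\lambda_r$, a step that the bound on the additional error does
not require.

\appendix
\section*{Appendix: Two Variants of the Method}

\paragraph{Sampling without replacement}
Only Lemma~\ref{lem:conc} depends on how the sample is drawn, and it extends by
the comparison argument of~\citet{Hoe63}. Draw $m$ indices with replacement, and
complete the set of distinct indices to a set $T$ of size $m$ uniformly at
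random. By symmetry, $T$ is a uniform $m$-subset and, given $T$, each of its
elements was drawn once in expectation. So $\E[M\mid T]$ is the matrix $M$ that
belongs to the sample $T$. By Jensen's inequality, the corresponding $\eps_T$
satisfies $\E\eps_T^{2p}\le\E\eps^{2p}$, and the rest of the proof is unchanged.

\paragraph{Samples with $\lh_r=0$}
For such samples one usually omits the terms with $\lh_i=0$ from $\Wh$.
Proposition~\ref{prop:proj} then holds with $Q$ the projector onto the range of
$M$, and Lemma~\ref{lem:blocks} is unaffected. Lemma~\ref{lem:key} also remains
true. Its first claim needs only $\|\Pp Q\|_F\le\|P\Qp\|_F$, which follows from
$\tr Q\le r$. Its second claim needs only $\|PM\Qp\|_F\le\|\Pp MQ\|_F$, which
follows from $M\Qp=0$. With this convention, \eqref{eqn:new}
and~\eqref{eqn:nogap} hold for every sample, and~\eqref{eqn:prob} holds with
probability at least $1-\delta$ for every $\Delta>0$.

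\end{document}
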